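# Φ-Regret Minimization without Fixed Points: Near-Optimal Oracle Complexity for Affine and General Deviations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often an online learner must evaluate a family of $K$ deviations in order to have small regret against all of them. Standard methods compute a fixed point of a mixture of the deviations in every round. In high dimension, the best known way to do so takes $O(\epsilon^{-3}\ln K)$ oracle calls to reach average regret $\epsilon$. For affine deviations on an arbitrary convex set, we give a deterministic method that needs only $\tilde O(\epsilon^{-2}\ln K)$ calls. In particular, a single call per round gives regret $\tilde O(\sqrt{T\ln K})$, with no dependence on the dimension or on a spectral gap. The method tracks the moving fixed point with an error bounded by a multiscale path length of the mixture, and it chooses the mixture so that the same path length is subtracted from its regret. We also prove two lower bounds for learners that build their actions from the oracle's answers. For large $K$, the new rate is optimal up to logarithmic factors. Without affine structure, $\epsilon^{-3}\ln K$ is optimal up to constants.

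## I. Introduction

Regret minimization is the standard link between online learning and equilibrium in games. Its general form is $\Phi$-regret [1], [2], [3], which compares the learner's payoff with what it would have earned by passing each action through a fixed map from a family $\Phi$ of *deviations*. Constant maps give external regret and coarse correlated equilibria. Stochastic matrices give swap regret and correlated equilibria [4]. Other families of affine maps give equilibrium notions for convex and extensive-form games [3], [5].

The standard algorithms share one template [2], [3], [4]. An auxiliary learner proposes a mixture of the deviations, and the learner plays a *fixed point* of that mixture. Hazan and Kale [6] showed that any learner with vanishing $\Phi$-regret can be used to compute an approximate fixed point. Their reduction extracts one fixed point from an entire run, whereas the template pays for a new one in every round.

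Several works try to avoid this cost. On the simplex, Hart and Mas-Colell [7] take one step of a Markov chain per round. Greenwald, Li and Schudy [8] take one power iteration, obtain a much slower rate, and study the resulting trade-off between work per round and regret. The closest works to ours are those of Zhang, Anagnostides, Farina and Sandholm [9] and Cai, Daskalakis, Luo, Wei and Zheng [10]. They replace the fixed point by an average along a trajectory of length $1/\epsilon$. This works for any action set, but it multiplies the cost of every round by $1/\epsilon$. To our knowledge, it has remained open whether that factor is necessary.

We show that the answer depends on the structure of the deviations. For affine deviations the factor can be removed, up to logarithms, on every convex set. For general deviations it cannot be removed by any learner that builds its actions from the oracle's answers.

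The upper bound charges the error of a warm-started iteration to the path length of its moving target. This technique gives dynamic regret bounds when each step is a strict contraction [11]. Our maps are only nonexpansive, so we replace contraction by a cancellation between nested averages. We then pay for the path length with a negative term in the regret of the auxiliary learner. Negative terms of other kinds have been obtained from optimism [12] and from increasing learning rates [13].

Trees of learners that update on different time scales also appear in the swap regret reductions of [14], [15]. Those reductions need no fixed points, but they use an external regret minimizer for the whole action set and a number of rounds exponential in $1/\epsilon$. Fast solvers for stationary distributions [16] are also related, but they are specific to explicitly given Markov chains.

## II. Problem Formulation

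An instance consists of an action set $\mathcal X$, a known point $x_0\in\mathcal X$, and deviations $\phi_1,\dots,\phi_K:\mathcal X\to\mathcal X$, where $K\ge2$. In round $t$ the learner plays $x_t\in\mathcal X$ and then receives a utility $u_t:\mathcal X\to[0,1]$, which it can evaluate. The $\Phi$-regret is

$$
\mathbf{Reg}_T:=\max_{k\le K}\sum_{t=1}^T\big[u_t(\phi_k(x_t))-u_t(x_t)\big].\tag{1}
$$

The deviations are accessed through an oracle. One *call* at $x\in\mathcal X$ returns $\phi_1(x),\dots,\phi_K(x)$. This is also the cost of computing the terms of (1) at a new action. We ask how many calls are needed, in total, to guarantee $\mathbf{Reg}_T\le\epsilon T$.

In the *affine* model, $\mathcal X$ is a convex subset of a real vector space, and the deviations and utilities are affine. In the *general* model they are arbitrary. We seek bounds that do not depend on the dimension, which is the relevant regime when it is too costly to write the maps as matrices and solve linear systems. Throughout, $\log$ has base 2 and $\ln$ is the natural logarithm.

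### A. Fixed points and bounds on Φ-regret

In the affine model, we measure distances by

$$
\operatorname{dist}(x,y):=\sup\{u(x)-u(y)\ :\ u:\mathcal X\to[0,1]\text{ affine}\}\le 1 .
$$

For a probability vector $w$ on $\{1,\dots,K\}$, let $P_w:=\sum_kw(k)\phi_k$. This is an affine self-map of $\mathcal X$. Define the gains $g_t(k):=u_t(\phi_k(x_t))$. Since $\langle w,g_t\rangle=u_t(P_wx_t)$, any weights $w_1,\dots,w_T$ satisfy

$$
\mathbf{Reg}_T\le\max_k\sum_{t=1}^T\big[g_t(k)-\langle w_t,g_t\rangle\big]+\sum_{t=1}^T\operatorname{dist}(P_{w_t}x_t,x_t).\tag{2}
$$

Exponential weights bound the first term by $\sqrt{(T/2)\ln K}$, and the order $\min\{T,\sqrt{T\ln K}\}$ is unavoidable even for constant deviations [17]. Exact fixed points make the second term vanish. The approach of [9], [10] corresponds to the Cesàro average

$$
C(P,L):=\frac1L\sum_{i=0}^{L-1}P^i .\tag{3}
$$

Playing $x_t=C(P_{w_t},L)x_0$ costs $L$ calls per round and bounds the second term by $T/L$. Hence regret of order $\sqrt T$ costs about $\sqrt T$ calls per round. Repeating each action for $L$ rounds lowers the average cost to one call, but raises the regret bound to $O(T^{2/3}\ln^{1/3}K)$. Either way, the total cost of accuracy $\epsilon$ is $O(\epsilon^{-3}\ln K)$. Table I compares these bounds with ours.

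**Table I.** Work per round and regret in $\Phi$-regret minimization.

| Reference | Deviations | Work per round | Regret |
|---|---|---|---|
| [2], [3] | Affine | Exact fixed point | $O(\sqrt{T\ln K})$ |
| [8] | Internal, fixed simplex | One power iteration | $O(T^{9/10})$ |
| [9], [10] | Affine or general | $O(\sqrt T)$ calls | $O(\sqrt{T\ln K})$ |
| Averaging (3) with repeated actions | Affine | One call on average | $O(T^{2/3}\ln^{1/3}K)$ |
| Theorem 1 | Affine | $O(\log^3T)$ calls on average | $O(\sqrt{T\ln K})$ |
| Theorem 2 | Affine | At most one call | $O(\sqrt{T\ln K}\,\log^{3/2}T)$ |

## III. Nested Averaging

The method has two integer parameters, $J\ge0$ and $b\ge1$, and plays $N=2^J$ rounds. The rounds are the leaves of a complete binary tree, so a node at level $j$ covers $2^j$ consecutive rounds. Level $j$ has an averaging length and a temperature,

$$
L_j:=b\,2^j,\qquad\lambda_j:=\lambda_0+j\gamma,\tag{4}
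$$

where $\lambda_0,\gamma>0$.

Each node receives weights $w$ and a point $y$ from its parent. It replaces $y$ by a Cesàro average under $P_w$ and passes the result to both children. The first child inherits $w$. The second child receives an exponential update of $w$, based on the gains collected by the first. Algorithm 1 gives the details.

> **Algorithm 1: Nested averaging.** Execute $\mathrm{Run}(J,\text{uniform},x_0)$, where $\mathrm{Run}(j,w,y)$ is the following procedure.
>
> 1. Compute $z=C(P_w,L_j)\,y$.
> 2. If $j=0$, call the oracle at $z$, play $x_t=z$, receive $u_t$, and return $g_t$.
> 3. Compute $G'=\mathrm{Run}(j-1,w,z)$.
> 4. Set $w'(k)\propto w(k)\exp(G'(k)/\lambda_j)$.
> 5. Compute $G''=\mathrm{Run}(j-1,w',z)$ and return $G'+G''$.

We write $w_t$ for the weights of leaf $t$. With $\gamma=0$ these would be ordinary exponential weights. With $\gamma>0$, a block of gains loses some influence each time it is absorbed into a larger block.

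**Proposition 1.** *Algorithm 1 makes at most $b(J+1)N$ calls. If $w^0=w_t,w^1,\dots,w^J$ are the weights on the path from leaf $t$ to the root, then*

$$
x_t=C(P_{w^0},L_0)\,C(P_{w^1},L_1)\cdots C(P_{w^J},L_J)\,x_0 .\tag{5}
$$

*Proof.* Step 1 makes $L_j-1$ calls, and a leaf makes one more. Level $j$ has $N/2^j$ nodes, so each of the $J+1$ levels makes at most $bN$ calls. Unrolling step 1 gives (5). ∎

Every action is therefore built from long trajectories, but most of their steps are shared with other rounds and use outdated weights. The next section bounds the resulting error.

## IV. Regret Analysis

The results of this section rely on the following conditions.

**Assumption 1.** The set $\mathcal X$ is convex, and each deviation is an affine map from $\mathcal X$ to itself.

**Assumption 2.** Each utility $u_t:\mathcal X\to[0,1]$ is affine.

The learner is deterministic, so the adversary may choose $u_t$ after seeing $x_t$. We assume neither compactness nor contraction, and exact fixed points need not exist.

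We bound the two terms of (2) separately. The first proposition controls how far the point (5) is from being fixed.

**Proposition 2.** *Let $P_0,\dots,P_J$ be affine self-maps of a convex set $\mathcal X$. Let $C_j:=C(P_j,L_j)$ and $x:=C_0C_1\cdots C_Jx_0$. Suppose that $D_0,\dots,D_{J-1}\ge0$ satisfy*

$$
\operatorname{dist}(P_j^\ell y,P_{j+1}^\ell y)\le\sqrt{\ell D_j/2}\qquad\text{for all }y\in\mathcal X,\ \ell\ge1.\tag{6}
$$

*Then*

$$
\operatorname{dist}(P_0x,x)\le\sum_{j=0}^{J-1}\sqrt{\frac{D_j}{L_j}}+\frac1{L_J}.\tag{7}
$$

*If Assumption 1 holds and $P_j=P_{w^j}$, then (6) holds with $D_j=\mathrm{KL}(w^j\|w^{j+1})$.*

*Proof.* See Section VII-A. ∎

The important feature of (7) is the factor $L_j^{-1/2}$. The error caused by a change of weights is damped by the subsequent averaging, however slowly the maps mix.

For an internal node $v$, let $j(v)$ be its level, and let $D_v:=\mathrm{KL}(w'\|w)$ be the size of its update in step 4. The sum $\sum_vD_v$ over internal nodes is a squared path length of the weights, taken over all dyadic time scales. The next proposition shows that the auxiliary learner earns a multiple of this quantity.

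**Proposition 3.** *For any gains $g_t\in[0,1]^K$, the weights of Algorithm 1 satisfy*

$$
\max_k\sum_{t=1}^N\big[g_t(k)-\langle w_t,g_t\rangle\big]\le\lambda_J\ln K+\frac N{8\lambda_0}-\gamma\sum_vD_v .\tag{8}
$$

*Proof.* See Section VII-B. ∎

The tracking error grows like $\sqrt{D_v}$, while the negative term is linear in $D_v$. Their sum is therefore bounded no matter how far the adversary moves the weights.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and set $\lambda_0=\sqrt{N/(8\ln K)}$ and $\gamma=\lambda_0/\sqrt b$. Then Algorithm 1 makes at most $b(J+1)N$ calls, and for every $T\le N$,*

$$
\mathbf{Reg}_T\le\Big(1+\frac J{\sqrt b}\Big)\sqrt{\frac{N\ln K}2}+\frac1b .\tag{9}
$$

*Proof.* See Section VII-C. ∎

Repeating actions turns Theorem 1 into a guarantee for any budget of calls.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $1\le Q\le T$ be real numbers. There is a deterministic learner that makes at most $Q$ calls and whose regret over any number of rounds not exceeding $T$ is at most*

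$$
8\,T\sqrt{\frac{\ln K\,\log^3(2Q)}Q}.\tag{10}
$$

*Proof.* Take $b=1$, and let $J$ be the largest integer with $(J+1)2^J\le Q$. Then $J+1\le\log(2Q)$, and maximality gives $N\ge Q/(4(J+1))$. Repeat each action of Algorithm 1 for $m=\lceil T/N\rceil\le2T/N$ rounds, and feed the algorithm the average utility of these rounds. Missing rounds are given utility zero. By (9) and $\ln K\ge\ln2$, the regret is at most

$$
2m(J+1)\sqrt{N\ln K}\le4T(J+1)\sqrt{\ln K/N},
$$

which is at most (10). ∎

The calls of Algorithm 1 come in bursts, at the start of large blocks. We can spread them out by letting another copy of the algorithm play while the first one computes.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For every $T$ there is a deterministic learner that makes at most one call in each round and satisfies*

$$
\mathbf{Reg}_T\le74\sqrt{T\ln K\,\log^3(2T)} .
$$

*Proof.* See Section VII-D. ∎

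We record three further consequences of the analysis.

**Optimal regret.** With $T=N\ge2$ and $b=J^2$, Theorem 1 gives regret $\sqrt{2T\ln K}+1$ from $O(\log^3T)$ calls per round on average. If $b/J^2\to\infty$, the bound becomes $(1+o(1))\sqrt{(T/2)\ln K}$. This matches the guarantee of exact fixed points, including its constant.

**Concave games.** Suppose $u_t$ is concave, with a supergradient $s_t$ at $x_t$ such that $\langle s_t,x-y\rangle\le1$ for all $x,y\in\mathcal X$. Each term of (1) is at most the corresponding term for $\langle s_t,\cdot\rangle$, so the same bounds hold. If every player of a concave game uses Theorem 2, the empirical distribution of play is an $\epsilon$-approximate $\Phi$-equilibrium after $\tilde O(\epsilon^{-2}\ln K)$ rounds.

**Convex families of deviations.** Let $\Theta\subset\mathbb R^n$ be compact and convex with nonempty interior. Let $\theta\mapsto P_\theta$ be a known affine parametrization of affine self-maps of $\mathcal X$. An example is the polytope of linear swap deviations in an extensive-form game [5]. The gains are now the affine functions $g_t(\theta)=u_t(P_\theta x_t)$. As in [18], we regularize with a $\nu$-self-concordant barrier $R$ for $\Theta$, whose Bregman divergence we denote by $B$. Start Algorithm 1 at $\theta_0=\arg\min R$, and replace step 4 by

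$$
\theta'=\arg\max_\xi\ \{G'(\xi)-\lambda_jB(\xi,\theta)\}.
$$

**Theorem 3.** *Let Assumptions 1 and 2 hold for the family $(P_\theta)$, and let $T=2^J\ge\max\{2,4\nu\ln T\}$. Set $\lambda_0=\sqrt{T/(4\nu\ln T)}$ and $\gamma=2\lambda_0/\sqrt b$. The modified algorithm computes its actions with at most $b(J+1)T$ applications of single maps $P_\theta$. Its regret against every $\theta\in\Theta$ is at most*

$$
\Big(1+\frac{2J}{\sqrt b}\Big)\sqrt{\nu T\ln T}+2 .
$$

*Proof.* See Section VII-E. ∎

## V. Lower Bounds

We now consider learners that obtain new actions only from the oracle, as is customary in lower bounds for iterative methods. They may be randomized and computationally unbounded.

### A. Affine deviations

A *span learner* queries and plays only points of $\mathcal X$ that lie in the linear span of $x_0$ and the earlier answers of the oracle. Negative coefficients are allowed. The class contains power iteration, Cesàro averaging, Krylov methods, and the learners of Theorem 1, Corollary 1 and Theorem 2.

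**Theorem 4.** *Let $Q\le T$ be positive integers, and let $1000Q\le K\le e^Q$. There is an instance satisfying Assumption 1 with the following property. For every span learner that makes at most $Q$ calls, some fixed sequence of affine utilities gives*

$$
\mathbb E\,\mathbf{Reg}_T\ge\frac T{128}\sqrt{\frac{\ln K}{Q\ln(8Q)}} .
$$

*Proof.* See Section VII-F. ∎

This matches (10) up to a factor $O(\log^2(2Q))$. The horizon may be arbitrarily larger than $Q$, so additional rounds cannot compensate for a lack of calls.

### B. General deviations

In the general model, points cannot be averaged. An *orbit learner* queries and plays only $x_0$ and earlier answers of the oracle. The utility $u_t$ may depend on $x_1,\dots,x_{t-1}$, but not on the learner's current random choice. The algorithm of [10] is an orbit learner, with expected regret $O(\sqrt{T\ln K})$ and $O(\sqrt T)$ calls per round.

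**Theorem 5.** *For every $K\ge2$, $T$ and $Q$, there are an instance of the general model and an adversary such that every orbit learner with at most $Q$ calls satisfies, with probability one,*

$$
\mathbf{Reg}_T\ge\frac T{8Q/T+2\log(2Q+1)+6}.
$$

*Proof.* See Section VII-G. ∎

Thus one call per round leaves regret $\Omega(T/\log T)$ in the general model, in contrast with Theorem 2.

To summarize both models, let $Q_{\rm aff}(\epsilon,K)$ be the least number of calls with which a span learner guarantees $\mathbb E\,\mathbf{Reg}_T\le\epsilon T$ on all affine instances, for a horizon $T$ of its choice. Define $Q_{\rm gen}(\epsilon,K)$ in the same way for orbit learners in the general model.

**Corollary 2.** *There are absolute constants $c,C>0$ such that, for all sufficiently small $\epsilon$ and all $\epsilon^{-3}\le K\le e^{1/\epsilon}$,*

$$
\frac{c\ln K}{\epsilon^2\ln(1/\epsilon)}\le Q_{\rm aff}\le\frac{C\ln K\,\ln^3(1/\epsilon)}{\epsilon^2},
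\qquad
\frac{c\ln K}{\epsilon^3}\le Q_{\rm gen}\le\frac{C\ln K}{\epsilon^3}.
$$

*Proof.* The upper bounds follow from Corollary 1 with $Q=T$ and from [10]. In both models, the lower bound for constant deviations forces $T=\Omega(\epsilon^{-2}\ln K)$.

In the affine model, let $Q=\lfloor c\,\epsilon^{-2}\ln K/\ln(1/\epsilon)\rfloor$. For small $\epsilon$, this budget satisfies the hypotheses of Theorem 4 and $\ln(8Q)\le3\ln(1/\epsilon)$. The regret is then at least $\epsilon T/(128\sqrt{3c})$, which exceeds $\epsilon T$ for small $c$.

In the general model, Theorem 5 gives $8Q/T+2\log(2Q+1)+6\ge1/\epsilon$. If $Q\ge\epsilon^{-4}$, then $Q\ge\epsilon^{-3}\ln K$. Otherwise the last two terms sum to at most $1/(2\epsilon)$ for small $\epsilon$, and so $Q\ge T/(16\epsilon)$. ∎

## VI. Conclusions

For affine deviations on any convex set, one oracle call per round suffices for regret $\tilde O(\sqrt{T\ln K})$. This lowers the dimension-free cost of average regret $\epsilon$ from $O(\epsilon^{-3}\ln K)$ to $\tilde O(\epsilon^{-2}\ln K)$ calls. For large families of deviations, the new cost is optimal among span learners up to logarithmic factors, while the cubic cost is optimal among orbit learners for general deviations. We have not determined the exact logarithmic factors, the affine complexity for small fixed $K$, or the general complexity against an oblivious adversary.

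## VII. Appendix

### A. Proof of Proposition 2

We begin with the last claim. For an affine $u:\mathcal X\to[0,1]$, expanding the power gives

$$
u(P_w^\ell y)=\mathbb E\,u(\phi_{k_\ell}\cdots\phi_{k_1}y),
$$

where $k_1,\dots,k_\ell$ are independent with law $w$. The integrand lies in $[0,1]$. Hence $u(P_w^\ell y)-u(P_{\tilde w}^\ell y)$ is at most the total variation distance between $w^{\otimes\ell}$ and $\tilde w^{\otimes\ell}$. Pinsker's inequality gives

$$
\operatorname{dist}(P_w^\ell y,P_{\tilde w}^\ell y)\le\sqrt{\ell\,\mathrm{KL}(w\|\tilde w)/2}.\tag{11}
$$

To prove (7), fix an affine $u:\mathcal X\to[0,1]$ and define

$$
z_j:=C_0\cdots C_j\,P_j\,C_{j+1}\cdots C_J\,x_0,\qquad0\le j\le J.
$$

Affine maps preserve averages, so $P_j$ commutes with $C_j$. In particular $z_0=P_0x$, and

$$
u(P_0x)-u(x)=\sum_{j=0}^{J-1}\big[u(z_j)-u(z_{j+1})\big]+\big[u(z_J)-u(x)\big].\tag{12}
$$

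Let $f_j:=u\circ C_0\cdots C_{j-1}$, with $f_0=u$. Each $f_j$ is affine with values in $[0,1]$. The last bracket in (12) telescopes to

$$
\frac{f_J(P_J^{L_J}x_0)-f_J(x_0)}{L_J}\le\frac1{L_J}.
$$

Now fix $j<J$. Write $f=f_j$, $P=P_j$, $S=P_{j+1}$, $L=L_j$ and $y=C_{j+2}\cdots C_Jx_0$. Since $L_{j+1}=2L$,

$$
u(z_j)-u(z_{j+1})=\frac1{2L^2}\sum_{a=0}^{L-1}\sum_{c=0}^{2L-1}\big[f(P^{a+1}S^cy)-f(P^aS^{c+1}y)\big].\tag{13}
$$

Group the terms according to $s=a+c$. For a given $s$, the index $a$ runs over an interval $a_s,\dots,a_s+\ell_s-1$. The corresponding terms are consecutive differences of $a\mapsto f(P^aS^{s+1-a}y)$, so their sum is

$$
f(P^{a_s}P^{\ell_s}y_s)-f(P^{a_s}S^{\ell_s}y_s),\qquad y_s:=S^{s+1-a_s-\ell_s}y .
$$

The function $f\circ P^{a_s}$ is affine with values in $[0,1]$. By (6), this sum is at most $\sqrt{\ell_sD_j/2}$.

There are fewer than $3L$ values of $s$, and $\sum_s\ell_s=2L^2$. By the Cauchy–Schwarz inequality, (13) is at most

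$$
\frac{\sqrt{3L\cdot L^2D_j}}{2L^2}\le\sqrt{\frac{D_j}L}.
$$

Substituting in (12) and taking the supremum over $u$ proves (7).

### B. Proof of Proposition 3

For $\lambda>0$, define

$$
F_\lambda(w,G):=\max_q\{\langle q,G\rangle-\lambda\,\mathrm{KL}(q\|w)\}=\lambda\ln\sum_kw(k)e^{G(k)/\lambda},
$$

where $q$ ranges over probability vectors. This quantity is nonincreasing in $\lambda$.

Consider an internal node $v$ at level $j$, with $w,w',G',G''$ as in Algorithm 1. Step 4 implies that, for every $q$,

$$
\langle q,G'\rangle-\lambda_j\mathrm{KL}(q\|w)=\langle w',G'\rangle-\lambda_jD_v-\lambda_j\mathrm{KL}(q\|w').\tag{14}
$$

Add $\langle q,G''\rangle$ and maximize over $q$. Since $\lambda_j=\lambda_{j-1}+\gamma$, we obtain

$$
\begin{aligned}
F_{\lambda_j}(w,G'+G'')&=\langle w',G'\rangle-\lambda_{j-1}D_v-\gamma D_v+F_{\lambda_j}(w',G'')\\
&\le F_{\lambda_{j-1}}(w,G')+F_{\lambda_{j-1}}(w',G'')-\gamma D_v .
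\end{aligned}\tag{15}
$$

The two values of $F$ in the last line are those of the two children of $v$. Applying (15) at every internal node gives

$$
F_{\lambda_J}\Big(\text{uniform},\sum_{t=1}^Ng_t\Big)\le\sum_{t=1}^NF_{\lambda_0}(w_t,g_t)-\gamma\sum_vD_v .\tag{16}
$$

Taking $q$ to be a point mass shows that the left side is at least $\max_k\sum_tg_t(k)-\lambda_J\ln K$. Hoeffding's lemma gives $F_{\lambda_0}(w_t,g_t)\le\langle w_t,g_t\rangle+1/(8\lambda_0)$. Together these prove (8).

### C. Proof of Theorem 1

The number of calls is given by Proposition 1. Setting $u_t=0$ for $t>T$ does not change the regret, so we may assume $T=N$.

Apply Proposition 2 to (5). The divergence $\mathrm{KL}(w^j\|w^{j+1})$ is zero if the level-$j$ node above leaf $t$ is a first child. It equals $D_v$ if that node is the second child of $v$. The second child of $v$ covers $2^{j(v)-1}$ rounds and has averaging length $b\,2^{j(v)-1}$. Summing (7) over the rounds therefore gives

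$$
\sum_{t=1}^N\operatorname{dist}(P_{w_t}x_t,x_t)\le\sum_v\sqrt{\frac{2^{j(v)-1}D_v}b}+\frac1b .\tag{17}
$$

For $a,D\ge0$ we have $\sqrt{aD}-\gamma D\le a/(4\gamma)$. Also $\sum_v2^{j(v)-1}=JN/2$, because each of the $J$ internal levels contributes $N/2$. Substituting (8) and (17) in (2) yields

$$
\mathbf{Reg}_N\le\Big(\lambda_0\ln K+\frac N{8\lambda_0}\Big)+J\Big(\gamma\ln K+\frac N{8b\gamma}\Big)+\frac1b .
$$

With the stated parameters, the two parentheses equal $\sqrt{(N/2)\ln K}$ and $\sqrt{(N/(2b))\ln K}$. This proves (9).

### D. Proof of Theorem 2

Let $I=\lfloor\log_{16}T\rfloor$, $T_i=T/8^{i-1}$ and $Q_i=T/16^i$. For $1\le i\le I$ we have $1\le Q_i\le T_i$. Let copy $i$ be the learner of Corollary 1 with parameters $(T_i,Q_i)$.

A copy is *busy* if it must make a call before it can play its next action. Copy $i$ *owns* the rounds $t\equiv2^{i-1}\pmod{2^i}$. These residue classes are disjoint. Each round proceeds as follows.

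1. If the round has an owner and the owner is busy, the owner makes its next call.
2. The copy of smallest index that is not busy plays, and it alone receives $u_t$. If there is no such copy, the learner plays $x_0$.

At most one call is made in each round. Each call of copy $i$ keeps it busy for at most $2^i$ rounds, so it is busy in at most $2^iQ_i=T_{i+1}$ rounds. Copy $i+1$ is asked to play only when copy $i$ is busy. Hence every copy $i$ plays at most $T_i$ rounds, and Corollary 1 applies to it. The default action is played at most $T_{I+1}=T/8^I\le8T^{1/4}$ times.

Regret is subadditive over a partition of the rounds. Since $T_i/\sqrt{Q_i}=8\cdot2^{-i}\sqrt T$, we get

$$
\mathbf{Reg}_T\le64\sqrt{T\ln K\,\log^3(2T)}\,\sum_{i\ge1}2^{-i}+8T^{1/4}.
$$

The last term is at most $10\sqrt{T\ln K}$, which proves the theorem.

### E. Proof of Theorem 3

Write $\|h\|_\theta=(h^\top\nabla^2R(\theta)h)^{1/2}$. We use three standard facts about self-concordant barriers [19, Ch. 5]. For interior points $\theta$ and $\xi$:

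- (i) If $\|h\|_\theta\le1$, then $\theta+h\in\Theta$.
- (ii) $B(\xi,\theta)\ge r-\ln(1+r)$, where $r=\|\xi-\theta\|_\theta$.
- (iii) $R(\alpha\theta+(1-\alpha)\theta^*)\le R(\theta)+\nu\ln(1/\alpha)$ for $\theta^*\in\Theta$ and $\alpha\in(0,1]$.

*Tracking error.* Suppose $0<r\le1$. By (i), the two points $\theta\pm(\xi-\theta)/r$ lie in $\Theta$. The point $\theta$ is their mixture with weights $(\frac12,\frac12)$, and $\xi$ is their mixture with weights $(\frac{1+r}2,\frac{1-r}2)$. The KL divergence of the latter weights from the former is at most $r^2$. Thus (11) gives $\operatorname{dist}(P_\xi^\ell y,P_\theta^\ell y)\le r\sqrt\ell$. For $r>1$, the distance is at most 1.

Fact (ii) gives $B(\xi,\theta)\ge\min\{r,1\}^2/4$. In all cases, then, (6) holds with $8B(\xi,\theta)$ in place of $D_j$. Writing $B_v=B(\theta',\theta)$ for the update at node $v$, we obtain (17) with $8B_v$ in place of $D_v$.

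*Auxiliary regret.* Define $F_\lambda(\theta,G)=\max_\xi\{G(\xi)-\lambda B(\xi,\theta)\}$. The maximizer $\theta'$ in the modified step 4 is interior, so $\nabla G'=\lambda_j(\nabla R(\theta')-\nabla R(\theta))$. This gives (14) with $B$ in place of KL. Hence (15) and (16) hold as well, with $\theta_0$ in place of the uniform weights.

By (i) and $0\le g_t\le1$, we have $g_t(\xi)-g_t(\theta)\le\|\xi-\theta\|_\theta/2$. Fact (ii) and $\lambda_0\ge1$ then give

$$
F_{\lambda_0}(\theta,g_t)-g_t(\theta)\le\sup_{r\ge0}\Big\{\frac r2-\lambda_0\big(r-\ln(1+r)\big)\Big\}
=-\frac12-\lambda_0\ln\Big(1-\frac1{2\lambda_0}\Big)\le\frac1{4\lambda_0}.
$$

Given a comparator $\theta^*$, let $\xi=\theta_0/T+(1-1/T)\theta^*$. Its total gain is within 1 of that of $\theta^*$. Since $\nabla R(\theta_0)=0$, fact (iii) gives $B(\xi,\theta_0)\le\nu\ln T$.

Combining the two parts as in Section VII-C bounds the regret by

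$$
\Big(\lambda_0\nu\ln T+\frac T{4\lambda_0}\Big)+J\Big(\gamma\nu\ln T+\frac T{b\gamma}\Big)+2 .
$$

Substituting $\lambda_0$ and $\gamma$ proves the theorem.

### F. Proof of Theorem 4

*The instance.* Let $\mathcal X$ be the set of finitely supported probability distributions on finite words over $\{1,\dots,K\}$. Let $x_0$ be the point mass at the empty word. The map $\phi_k$ appends the letter $k$, and is extended linearly. Set

$$
a=\sqrt{\frac{Q\ln(8Q)}{\ln K}},\qquad L=\lceil7a\rceil,\qquad M=\Big\lceil\frac{4Q}L\Big\rceil,\qquad p=(8Q)^{-1/L}.
$$

The hypotheses give $1\le a\le\sqrt Q$. Hence $7\le L\le8a$ and $M\le Q\le T$. We use $M$ phases of $\lfloor T/M\rfloor$ rounds each. They cover $T'\ge T/2$ rounds, and the remaining utilities are zero.

Let $A_0=\{1,\dots,K\}$. Obtain $A_i$ from $A_{i-1}$ by keeping each letter independently with probability $p$. For a word $\omega$, consider its longest suffix whose letters all lie in $A_i$, and let $h_i(\omega)$ be the number of distinct letters in that suffix. Throughout phase $i$, the utility is the linear extension of

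$$
\omega\mapsto\frac{\min\{h_i(\omega),2L\}}{2L}.
$$

*Many letters survive.* Since $L\le8Q$, we have $M/L\le12Q/L^2$. Therefore

$$
\ln(1/p^M)=\frac ML\ln(8Q)\le\frac{12}{49}\ln K .
$$

The size $|A_M|$ is thus binomial with mean at least $K^{3/4}\ge128\sqrt Q\ge16L$. By Chebyshev's inequality, the event $E=\{|A_M|\ge4L\}$ has probability at least $8/9$.

*Regret on the event $E$.* For a round $t$ in phase $i$, let $m_t$ be the mass that $x_t$ gives to $\{\omega:h_i(\omega)\ge2L\}$. Appending a letter of $A_M\subseteq A_i$ never decreases $h_i$. On $E$, if $h_i(\omega)<2L$, then at least half of the letters in $A_M$ increase $h_i(\omega)$ by one. Averaging the regret over $k\in A_M$ gives

$$
\mathbf{Reg}_T\ge\frac1{4L}\sum_{t\le T'}(1-m_t)\qquad\text{on }E.\tag{18}
$$

*Structure of the span.* Let $y_1,y_2,\dots$ be the queried points, and define

$$
W_s=\operatorname{span}\{y_r:r\le s\},\qquad V_s=\operatorname{span}\big(\{x_0\}\cup\{\phi_ky_r:k\le K,\ r\le s\}\big).
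$$

For a word $\sigma$, let $(\partial_\sigma x)(\omega):=x(\omega\sigma)$. For letters $k$ and $l$, we have $\partial_kx_0=0$, and $\partial_k\phi_l$ is the identity if $k=l$ and zero otherwise. Hence $\partial_kV_s\subseteq W_s$. The span condition gives $W_s\subseteq V_{s-1}$ for $s\ge1$, and $W_0=\{0\}$. Removing one letter at a time, we conclude that

$$
\partial_\sigma V_{s+r}\subseteq W_s\qquad\text{whenever }|\sigma|=L\text{ and }0\le r<L.\tag{19}
$$

*Phases with few calls.* Let $s$ be the number of calls made before phase $i$. Define $\Gamma_i=\{\omega:h_i(\omega)\ge L\}$ and

$$
\rho_i:=\sup\{\|\mathbf 1_{\Gamma_i}v\|_1:\ v\in W_s,\ \|v\|_1\le1\}.
$$

Suppose that fewer than $L$ calls are made during the phase. Every word with $h_i\ge2L$ has the form $\omega\sigma$ with $|\sigma|=L$ and $\omega\in\Gamma_i$. By (19), each round of the phase therefore satisfies

$$
m_t\le\sum_{|\sigma|=L}\|\mathbf 1_{\Gamma_i}\partial_\sigma x_t\|_1\le\rho_i\sum_{|\sigma|=L}\|\partial_\sigma x_t\|_1\le\rho_i .
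$$

To bound $\rho_i$, condition on the learner's random seed and on $A_1,\dots,A_{i-1}$. This fixes $W_s$, which has dimension at most $Q$. Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Let $(e_r)$ be such a basis of $(W_s,\|\cdot\|_1)$. Then $\rho_i\le\sum_r\|\mathbf 1_{\Gamma_i}e_r\|_1$.

A fixed word lies in $\Gamma_i$ only if the first $L$ distinct letters met when reading it backwards all lie in $A_i$. This has conditional probability at most $p^L=1/(8Q)$. Hence $\mathbb E\rho_i\le1/8$.

*Conclusion.* At most $Q/L\le M/4$ phases contain $L$ or more calls. It follows that $\mathbb E\sum_{t\le T'}m_t\le3T'/8$, and so

$$
\mathbb E\Big[\sum_{t\le T'}m_t\ \Big|\ E\Big]\le\frac98\cdot\frac{3T'}8\le\frac{T'}2 .
$$

By (18), $\mathbb E[\mathbf{Reg}_T\mid E]\ge T'/(8L)\ge T/(128a)$. The sets $A_i$ are independent of the learner's seed. Some fixed realization in $E$ therefore attains this bound.

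### G. Proof of Theorem 5

Let $\mathcal X$ be the set of finite words over $\{1,2\}$, and let $x_0$ be the empty word. The maps $\phi_1$ and $\phi_2$ append the corresponding letter. Any further deviations are copies of $\phi_1$.

Let $S_t$ be the set of all prefixes of $x_0,x_1,\dots,x_{t-1}$. The points available to an orbit learner form a prefix-closed set, and each call adds at most two of them. Hence $|S_t|\le2Q+1$ for all $t\le T+1$. Set

$$
H=\lceil\log(2Q+1)\rceil+2,\qquad\ell=\lfloor4Q/T\rfloor .
$$

For a word $\omega$, let $n_t(\omega)$ be the number of its prefixes that lie outside $S_t$. For $\omega\in S_t$, let $e_t(\omega)$ be the expected number of uniformly random letters that must be appended to $\omega$ in order to leave $S_t$. Then

$$
e_t(\omega)\le\sum_{i\ge0}\min\{1,|S_t|2^{-i}\}\le H .
$$

Define $\psi_t=-e_t$ on $S_t$ and $\psi_t=n_t-1$ outside $S_t$. For every word $\omega$,

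$$
\tfrac12\big[\psi_t(\omega1)+\psi_t(\omega2)\big]=\psi_t(\omega)+1 .\tag{20}
$$

On $S_t$, this is the first-step equation for $e_t$, because $\psi_t$ vanishes at a child that lies outside $S_t$. Outside $S_t$, it holds because appending either letter raises $n_t$ by one.

The adversary chooses

$$
u_t=\frac{H+\min\{\psi_t,\ell\}}{H+\ell}.
$$

This function takes values in $[0,1]$ and depends only on past actions. If $n_t(x_t)\le\ell$, then $\psi_t\le\ell$ at $x_t$ and at both of its children. By (20), the regrets against $\phi_1$ and $\phi_2$ in round $t$ then average to $1/(H+\ell)$. If $n_t(x_t)>\ell$, both regrets are zero, and $S_{t+1}$ contains at least $\ell+1$ new words.

The second case occurs in at most $2Q/(\ell+1)\le T/2$ rounds. Hence $\mathbf{Reg}_T\ge T/(2H+2\ell)$. The theorem follows from $H\le\log(2Q+1)+3$ and $\ell\le4Q/T$.

## References

[1] A. Greenwald and A. Jafari, "A general class of no-regret learning algorithms and game-theoretic equilibria," *COLT*, 2003.

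[2] G. Stoltz and G. Lugosi, "Learning correlated equilibria in games with compact sets of strategies," *Games and Economic Behavior*, vol. 59, 2007.

[3] G. J. Gordon, A. Greenwald, and C. Marks, "No-regret learning in convex games," *ICML*, 2008.

[4] A. Blum and Y. Mansour, "From external to internal regret," *Journal of Machine Learning Research*, vol. 8, 2007.

[5] G. Farina and C. Pipis, "Polynomial-time linear-swap regret minimization in imperfect-information sequential games," *NeurIPS*, 2023.

[6] E. Hazan and S. Kale, "Computational equivalence of fixed points and no regret algorithms, and convergence to equilibria," *NIPS*, 2007.

[7] S. Hart and A. Mas-Colell, "A simple adaptive procedure leading to correlated equilibrium," *Econometrica*, vol. 68, 2000.

[8] A. Greenwald, Z. Li, and W. Schudy, "More efficient internal-regret-minimizing algorithms," *COLT*, 2008.

[9] B. H. Zhang, I. Anagnostides, G. Farina, and T. Sandholm, "Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games," *NeurIPS*, 2024, arXiv:2402.09670.

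[10] Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, and W. Zheng, "On tractable Φ-equilibria in non-concave games," *NeurIPS*, 2024.

[11] A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro, "Online optimization in dynamic environments: Improved regret rates for strongly convex problems," *IEEE CDC*, 2016, arXiv:1603.04954.

[12] V. Syrgkanis, A. Agarwal, H. Luo, and R. E. Schapire, "Fast convergence of regularized learning in games," *NIPS*, 2015.

[13] A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire, "Corralling a band of bandit algorithms," *COLT*, 2017.

[14] B. Peng and A. Rubinstein, "Fast swap regret minimization and applications to approximate correlated equilibria," *STOC*, 2024, arXiv:2310.19647.

[15] Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich, "From external to swap regret 2.0: An efficient reduction for large action spaces," *STOC*, 2024.

[16] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, and A. Vladu, "Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs," *STOC*, 2017.

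[17] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[18] J. Abernethy, E. Hazan, and A. Rakhlin, "Competing in the dark: An efficient algorithm for bandit linear optimization," *COLT*, 2008.

[19] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed. Springer, 2018.
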